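\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{H\"older Stability of Stationary Point Set Maps under Total Perturbations via the Complex Gradient Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that if the holomorphic extension of a real analytic function satisfies the \L ojasiewicz gradient inequality with exponent $N/(N+1)$, then its real critical set has a local error bound with exponent $1/N$. The critical point may be a nonisolated saddle point, and the real gradient inequality does not suffice. For polynomial programs satisfying the Mangasarian--Fromovitz constraint qualification, this gives explicit upper H\"older exponents of the stationary point set map under total perturbations. For quadratic programs with $n$ variables and $1\le k\le n/2$ quadratic constraints, under the same qualification, the worst value of $N$ lies between $(n/(4k))^k$ and $(55n/k)^k$. For one quadratic constraint with a nonzero gradient and a positive multiplier, we compute the best exponent at every stationary point.
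\end{abstract}

\section{Introduction}

Two questions about a smooth nonconvex program are closely related: how far an almost stationary point lies from the stationary point set, and how far stationary points move when all the data are perturbed.

\smallskip
Huyen, Yao, and Yen \cite{HYY1,HYY2} studied both questions for programs with one constraint. Let $S(w)$ be the stationary point set for the parameter $w$, and let $\rho(x,w)$ be the residual of the stationarity condition. In \cite{HYY2} they gave sufficient conditions for the Robinson stability of $S$, that is, for the local estimate $\dist(x,S(w))\le r\rho(x,w)$. For a quadratic program with a positive multiplier, their condition is the nonsingularity of a bordered matrix. They proposed to consider several constraints next.

\smallskip
This paper allows several constraints and imposes no second-order condition. Stationary points can then disappear, as they do for $x^3/3+wx$ when $w$ becomes positive. The estimate to be expected near a pair $(\bar x,\bar w)$ with $\bar x\in S(\bar w)$ is therefore
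\begin{equation}\label{main}
\dist(x,S(\bar w))\le r\big(\rho(x,w)+\|w-\bar w\|\big)^{1/N}.
\end{equation}
For $w=\bar w$ this is an error bound. It also implies the upper H\"older property
\begin{equation}\label{upper}
\dist(x,S(\bar w))\le r\|w-\bar w\|^{1/N}\quad\text{for all }(x,w)\text{ near }(\bar x,\bar w)\text{ with }x\in S(w).
\end{equation}

The problem is the size of $N$. General error bounds for real polynomial systems \cite{BM,KS,LMP} give values exponential in the number of variables, even for quadratic data. Small exponents are known in several situations with one quadratic constraint. They include global minimizers over a ball \cite{JL} or a quadric \cite{GTRS}, ball constrained least squares \cite{WH}, and gradient inequalities on a sphere \cite{CPQ}; see also \cite{Ball} on the KKT system for a ball constraint. At a local minimizer, the gradient inequality of \L ojasiewicz \cite{Loj} leads to a distance estimate, because descent trajectories end at nearby minimizers. At a saddle point this argument fails, and so does its conclusion (Example~\ref{ex:real}).

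\smallskip
Our main result, Theorem~\ref{thm:transfer}, restores the conclusion at every critical point, with no loss in the exponent, provided that the gradient inequality holds in a \emph{complex} neighborhood. We have not found this implication in the literature. The proof combines the method of steepest descent, as developed by Malgrange \cite{Mal} and Pham \cite{Pham}, with the Gaussian localization used in analytic microlocal analysis \cite{Sj}. For stationary point set maps we obtain the following results.
\begin{itemize}
\item[(a)] Let the unperturbed data be polynomials of degree at most $d\ge2$ in $n$ variables, with $k$ active constraints. Under the Mangasarian--Fromovitz constraint qualification, \eqref{main} holds with $N=20^k(d-1)^n\max_{j\le k}\binom nj$. If the active gradients are independent, strict complementarity holds, and $2k\le n$, then it holds with $N=d^k(d-1)^{n-k}\binom nk$. This is the algebraic degree of a generic program, computed by Nie and Ranestad \cite{NR}.
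\item[(b)] For $d=2$ and $1\le k\le n/2$, these bounds are optimal up to a factor $C^k$, where $C$ is an absolute constant.
\item[(c)] For one quadratic constraint with a nonzero gradient and a positive multiplier, the least $N\ge1$ can be read off from a bordered matrix pencil. Its largest value in dimension $n\ge2$ is $\max\{n,3\}$.
\end{itemize}

Section 2 states the problem and the auxiliary results. Section 3 proves the main theorem, and Section 4 derives (a). Quadratic programs are treated in Section 5. Section 6 compares the results with those given by other methods. Three lemmas are proved in Section 7, and Section 8 lists what remains open.

\section{Preliminaries}

The spaces $\R^p$ and $\C^p$ carry the Euclidean norm. For a holomorphic function $\Phi$, the vector of complex partial derivatives $\partial_j\Phi$ is denoted by $\nabla\Phi$. The set of \emph{real} critical points of a real function $f$ is $\Crit f$. The letter $C$ stands for positive constants which may change from line to line, and $a\asymp b$ means that $a\le Cb$ and $b\le Ca$. We put
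$$B(n,k)=\max_{0\le j\le k}\binom nj ,$$
so that $B(n,k)=\binom nk$ when $2k\le n$.

Let $W$ be a Euclidean space, let $f_0,F_1,\dots,F_k$ be $C^2$ functions on $\R^n\times W$, and let $I,E$ partition $\{1,\dots,k\}$. Consider the problem
$$(P_w)\qquad \text{Minimize } f_0(x,w)\ \text{ subject to }\ F_j(x,w)\le0\ (j\in I),\quad F_j(x,w)=0\ (j\in E).$$
Denote its feasible set by $\mathcal C(w)$, and the limiting normal cone to this set by $N_{\mathcal C(w)}(x)$. The residual and the stationary point set are
$$\rho(x,w)=\dist\big(0,\nabla_xf_0(x,w)+N_{\mathcal C(w)}(x)\big),\qquad S(w)=\{x\mid\rho(x,w)=0\},$$
where $\rho(x,w)=+\infty$ for $x\notin\mathcal C(w)$.

Fix $\bar w$ and $\bar x\in S(\bar w)$. Inactive constraints do not affect \eqref{main} or \eqref{upper}, so we discard them and suppose that $F_j(\bar x,\bar w)=0$ for all $j$. The Mangasarian--Fromovitz constraint qualification is then
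\begin{equation}
\Big[\sum_j\lambda_j\nabla_xF_j(\bar x,\bar w)=0,\ \ \lambda_j\ge0\ (j\in I)\Big]\ \Longrightarrow\ \lambda=0.\tag{\textbf{MFCQ}}
\end{equation}
It persists near $(\bar x,\bar w)$. Hence, by \cite[Theorem 6.14]{RW}, for nearby $(x,w)$ with $x\in\mathcal C(w)$,
\begin{equation}\label{normal}
N_{\mathcal C(w)}(x)=\Big\{\sum_j\lambda_j\nabla_xF_j(x,w)\ \Big|\ \lambda_j\ge0,\ \lambda_jF_j(x,w)=0\ (j\in I)\Big\}.
\end{equation}
The Lagrangian of the unperturbed problem is
$$L(x,\lambda)=f_0(x,\bar w)+\sum_j\lambda_jF_j(x,\bar w),$$
and $\nabla L$ is its gradient in $(x,\lambda)$. Some statements use the following stronger first-order condition.
\begin{description}
\item[(R)] The vectors $\nabla_xF_j(\bar x,\bar w)$ are linearly independent, and the multiplier $\bar\lambda$ of $\bar x$ satisfies $\bar\lambda_j>0$ for all $j\in I$.
\end{description}

We need the stationary phase formula and the multihomogeneous B\'ezout theorem.

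\begin{Lemma}[{see \cite[Theorem 7.7.5]{Hor}}]\label{lem:phase}
Let $\Psi$ be a smooth complex-valued function near $z_0\in\R^p$ with $\im\Psi\ge0$, $\im\Psi(z_0)=0$, $\nabla\Psi(z_0)=0$, and $\det\nabla^2\Psi(z_0)\ne0$. If $\chi$ is smooth, supported sufficiently close to $z_0$, and $\chi(z_0)=1$, then
$$\lim_{\omega\to+\infty}\omega^{p/2}\Big|\int_{\R^p}\chi e^{\ii\omega\Psi}\,dz\Big|=(2\pi)^{p/2}|\det\nabla^2\Psi(z_0)|^{-1/2}.$$
\end{Lemma}

\begin{Lemma}[see \cite{MS}]\label{lem:bezout}
Split $p$ complex unknowns into groups of sizes $p_1,\dots,p_q$. Consider $p$ polynomial equations, the $j$-th of which has degree at most $d_{jl}$ in the $l$-th group. The number of isolated solutions is at most the coefficient of $X_1^{p_1}\cdots X_q^{p_q}$ in $\prod_{j=1}^p(d_{j1}X_1+\dots+d_{jq}X_q)$.
\end{Lemma}

For a polynomial $\Phi$ on $\C^p$, let $\mu(\Phi)$ be the largest number of isolated solutions of a system
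\begin{equation}\label{polar}
z_j=\alpha_j\ \ (j\in\mathcal A),\qquad \partial_j\Phi(z)=\beta_j\ \ (j\in\mathcal B),
\end{equation}
where $\alpha_j,\beta_j\in\C$ and $\mathcal A,\mathcal B\subset\{1,\dots,p\}$ satisfy $|\mathcal A|+|\mathcal B|=p$. Then $1\le\mu(\Phi)<\infty$.

\begin{Lemma}\label{lem:gradient}
Let $\Phi$ be a complex polynomial, $\bar z\in\C^p$, and $N\ge\mu(\Phi)$. There is $\gamma>0$ such that
$$|\Phi(z)-\Phi(\bar z)|^{N/(N+1)}\le\gamma\|\nabla\Phi(z)\|\quad\text{for all }z\in\C^p\text{ near }\bar z.$$
\end{Lemma}

The proof, given in Sect.~\ref{sec:app}, uses established methods. Following Lejeune-Jalabert and Teissier \cite{LT}, we read the exponent from the normalized blow-up. As in Ein and Lazarsfeld \cite{EL}, we bound the multiplicities of its exceptional divisors by a degree. A related bound at isolated real zeros is due to Gwo\'zdziewicz \cite{Gw}.

\section{The Distance to the Real Critical Set}

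Let $\Phi$ be holomorphic on an open set $\Omega\subset\C^p$, and let $N\ge1$ and $\gamma>0$. Throughout this section we assume that
\begin{align}
&\im\Phi(z)\ge0&&\text{for }z\in\Omega\cap\R^p,\tag{\textbf{H1}}\\
&(\im\Phi(z))^{N/(N+1)}\le\gamma\|\nabla\Phi(z)\|&&\text{for }z\in\Omega\text{ with }\im\Phi(z)>0.\tag{\textbf{H2}}
\end{align}
Our aim is to estimate the distance to
$$Z=\{z\in\Omega\cap\R^p\mid \nabla\Phi(z)=0,\ \im\Phi(z)=0\}.$$
If $\Phi$ extends a real analytic function, then \textbf{(H1)} is automatic and $Z$ is the real critical set. The additional freedom in \textbf{(H1)} will be used for inequality constraints.

Take $z_0\in\Omega\cap\R^p$ with $\im\Phi(z_0)=0$, and put $a=\nabla\Phi(z_0)$. The vector $a$ is real, since $z_0$ minimizes $\im\Phi$ on $\Omega\cap\R^p$. Let $\eta>0$ be such that $\Omega$ contains the closed complex ball of center $z_0$ and radius $4\eta$. Suppose that the real ball
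$$K=\{z\in\R^p\mid\|z-z_0\|\le3\eta\}$$
does not meet $Z$. We will show that
\begin{equation}\label{key}
\|a\|\,\eta\ge\tfrac34T,\qquad\text{where}\quad T=\Big(\frac{\eta}{(N+1)\gamma}\Big)^{N+1}.
\end{equation}

First, we move $K$ into the complex domain. Regard $\psi=\im\Phi$ as a function of $2p$ real variables. The Cauchy--Riemann equations give $\|\nabla\psi\|=\|\nabla\Phi\|$. By \textbf{(H2)}, this norm is positive wherever $\psi>0$. It is also positive on $K$, by \textbf{(H1)} and because $K\cap Z=\emptyset$. For $z\in K$, let $t\mapsto h(z,t)$ be the trajectory of the field $\nabla\psi/\|\nabla\psi\|^2$ with $h(z,0)=z$. Along it,
\begin{equation}\label{height}
\psi(h(z,t))=\psi(z)+t\ge t.
\end{equation}
By \textbf{(H2)}, the speed at time $t>0$ is at most $\gamma t^{-N/(N+1)}$. Therefore
\begin{equation}\label{length}
\|h(z,t)-z\|\le(N+1)\gamma\,t^{1/(N+1)}\le\eta\qquad(0\le t\le T),
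\end{equation}
as long as the trajectory exists. After any time $t_0>0$, and up to time $T$, the trajectory stays in the compact set $\{\zeta\mid\|\zeta-z_0\|\le4\eta,\ \psi(\zeta)\ge t_0\}$, near which the field is smooth. So it exists on all of $[0,T]$, and $h$ is smooth on $K\times[0,T]$.

Next, suppose that \eqref{key} fails, so that $\beta:=\frac34T-\|a\|\eta>0$. We make $z_0$ a critical point by setting
$$\Psi(z)=\Phi(z)-a^{\top}(z-z_0)+\ii\kappa\,(z-z_0)^{\top}(z-z_0),\qquad\kappa=\frac{T}{4\eta^2}.$$
This function is holomorphic. For $z=z_0+u+\ii v$ with $u,v\in\R^p$,
\begin{equation}\label{imag}
\im\Psi(z)=\psi(z)-a^{\top}v+\kappa(\|u\|^2-\|v\|^2).
\end{equation}
By \eqref{length}, $\|v\|\le\eta$ on the image of $h$. Hence \eqref{height} and \eqref{imag} give
$$\im\Psi\ge T-\|a\|\eta-\kappa\eta^2=\beta\quad\text{on }h(K\times\{T\}).$$
On $h(\partial K\times[0,T])$ we have $\|u\|\ge2\eta$ and $\psi\ge0$, so that
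$$\im\Psi\ge-\|a\|\eta+3\kappa\eta^2=\beta\quad\text{on }h(\partial K\times[0,T]).$$
The holomorphic $p$-form $e^{\ii\omega\Psi}dz_1\wedge\dots\wedge dz_p$ is closed. Apply Stokes' theorem to its pullback by $h$ on $K\times[0,T]$. The integral over $K\times\{0\}$ equals, up to signs, the sum of the integrals over the other two parts of the boundary. Since $h$ does not depend on $\omega$,
\begin{equation}\label{small}
\Big|\int_Ke^{\ii\omega\Psi(z)}\,dz\Big|\le Ce^{-\beta\omega}\qquad(\omega>0).
\end{equation}

Finally, we estimate the same integral from below. On $K$ we have $\im\Psi(z)\ge\kappa\|z-z_0\|^2$, while $\im\Psi(z_0)=0$ and $\nabla\Psi(z_0)=0$. Thus $\nabla^2\Psi(z_0)=P+\ii Q$, where $P,Q$ are real symmetric and $Q$ is positive definite. This matrix is nonsingular, because $(P+\ii Q)\zeta=0$ implies $\zeta^*Q\zeta=0$. Choose $\chi$ as in Lemma~\ref{lem:phase}, supported in $K$ and equal to $1$ near $z_0$. The integral of $(1-\chi)e^{\ii\omega\Psi}$ over $K$ decays exponentially. Hence the left-hand side of \eqref{small} is asymptotic to a positive multiple of $\omega^{-p/2}$. This contradiction proves \eqref{key}.

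Inequality \eqref{key} says that $3\eta\le r\|a\|^{1/N}$, where
\begin{equation}\label{const}
r=3\Big(\tfrac43\big((N+1)\gamma\big)^{N+1}\Big)^{1/N}.
\end{equation}
If $a\neq0$ and $\dist(z_0,Z)>r\|a\|^{1/N}$, we reach a contradiction by taking $3\eta$ slightly larger than $r\|a\|^{1/N}$, provided that the ball of radius $4\eta$ lies in $\Omega$. If $a=0$, then $z_0\in Z$. We have proved the following theorem.

\begin{Theorem}\label{thm:transfer}
Let $\Phi$ be holomorphic on $\Omega$ and satisfy {\rm\textbf{(H1)}} and {\rm\textbf{(H2)}}. Define $r$ by \eqref{const}. Then
$$\dist(z_0,Z)\le r\|\nabla\Phi(z_0)\|^{1/N}$$
for every $z_0\in\Omega\cap\R^p$ such that $\im\Phi(z_0)=0$ and $\Omega$ contains the closed complex ball of center $z_0$ and radius $2r\|\nabla\Phi(z_0)\|^{1/N}$.
\end{Theorem}

The condition on the ball holds for all $z_0$ near a point of $Z$. Moreover, $|\im\Phi|\le|\Phi-\Phi(\bar z)|$ when $\Phi(\bar z)$ is real, and B\'ezout's theorem gives $\mu(f)\le(d-1)^n$ for a polynomial of degree at most $d\ge2$ on $\C^n$. Theorem~\ref{thm:transfer} and Lemma~\ref{lem:gradient} therefore have the next consequence.

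\begin{Corollary}\label{cor}
Let $f$ be real analytic near a critical point $\bar x\in\R^n$, and let $N\ge1$. Suppose that its holomorphic extension satisfies $|f(z)-f(\bar x)|^{N/(N+1)}\le\gamma\|\nabla f(z)\|$ for all $z\in\C^n$ near $\bar x$. Then
$$\dist(x,\Crit f)\le r\|\nabla f(x)\|^{1/N}\quad\text{for all }x\in\R^n\text{ near }\bar x.$$
If $f$ is a polynomial of degree at most $d\ge2$, one can take any $N\ge\mu(f)$, and in particular $N=(d-1)^n$.
\end{Corollary}

\begin{Remark}{\rm
The constant $r$ depends only on $N$ and $\gamma$. Consider $(P_w)$ without constraints. Suppose that, for $w$ near $\bar w$, the functions $f_0(\cdot,w)$ extend holomorphically to a common neighborhood of $\bar x$ and satisfy \textbf{(H2)} there with common constants. Then Theorem~\ref{thm:transfer} gives $\dist(x,S(w))\le r\rho(x,w)^{1/N}$ near $(\bar x,\bar w)$, which is Robinson stability of H\"older type. For $x^3/3+wx$ with $w>0$, condition \textbf{(H2)} fails because the critical values are not real.}
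\end{Remark}

\section{The H\"older Stability of the Stationary Point Set Map}\label{sec:holder}

In this section \textbf{(MFCQ)} holds, and $f_0(\cdot,\bar w)$ and the $F_j(\cdot,\bar w)$ are polynomials of degree at most $d\ge2$. The perturbed data need not be polynomial. We will prove \eqref{main} with the exponents
$$N_1=d^k(d-1)^{n-k}B(n,k),\qquad N_2=20^k(d-1)^nB(n,k).$$

To account for the sign conditions in \eqref{normal}, we associate with each $J\subset I$ a complex polynomial in $z=(x,\lambda,s)$, where $s=(s_j)_{j\in I}$:
$$\Phi_J(z)=L(x,\lambda)+\ii\sum_{j\in J}(\lambda_j-s_j^2)^2+\sum_{j\in I\setminus J}\big(\lambda_js_j^2+\ii\lambda_j^2\big).$$
It satisfies \textbf{(H1)}. The following count is carried out in Sect.~\ref{sec:app}.

\begin{Lemma}\label{lem:count}
One has $\mu(L)\le N_1$ and $\mu(\Phi_J)\le N_2$ for every $J\subset I$.
\end{Lemma}

Suppose that, for a given $N$, estimate \eqref{main} fails for every $r$ and every neighborhood. Then there are $(x^\nu,w^\nu)\to(\bar x,\bar w)$ with
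\begin{equation}\label{contra}
\dist(x^\nu,S(\bar w))>\nu\,\varepsilon_\nu^{1/N},\qquad\varepsilon_\nu:=\rho(x^\nu,w^\nu)+\|w^\nu-\bar w\|.
\end{equation}
The left-hand side tends to zero. Hence $\varepsilon_\nu\to0$, and $x^\nu\in\mathcal C(w^\nu)$. Choose multipliers $\lambda^\nu$ as in \eqref{normal} at which $\rho(x^\nu,w^\nu)$ is attained. They are bounded, since otherwise a cluster point of $\lambda^\nu/\|\lambda^\nu\|$ would violate \textbf{(MFCQ)}. After passing to a subsequence, $\lambda^\nu$ converges to a multiplier $\bar\lambda$ of $\bar x$, and the set $J=\{j\in I\mid F_j(x^\nu,w^\nu)=0\}$ does not depend on $\nu$. As the data are $C^2$,
\begin{equation}\label{resid}
\|\nabla_xL(x^\nu,\lambda^\nu)\|\le C\varepsilon_\nu,\qquad|F_j(x^\nu,\bar w)-F_j(x^\nu,w^\nu)|\le C\varepsilon_\nu\quad(1\le j\le k).
\end{equation}

\medskip
{\sc Case 1}: \textit{Condition} \textbf{(R)} \textit{holds and} $N=N_1$. Since $\bar\lambda_j>0$ for $j\in I$, we have $J=I$. Thus \eqref{resid} gives $\|\nabla L(x^\nu,\lambda^\nu)\|\le C\varepsilon_\nu$. By Corollary~\ref{cor} and Lemma~\ref{lem:count},
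\begin{equation}\label{EBL}
\dist((x,\lambda),\Crit L)\le C\|\nabla L(x,\lambda)\|^{1/N}\quad\text{near }(\bar x,\bar\lambda).
\end{equation}
So there are points $(\hat x^\nu,\hat\lambda^\nu)\in\Crit L$ within distance $C\varepsilon_\nu^{1/N}$ of $(x^\nu,\lambda^\nu)$. For large $\nu$ we have $\hat\lambda^\nu_j>0$ for all $j\in I$, and hence $\hat x^\nu\in S(\bar w)$. This contradicts \eqref{contra}. The same argument shows that, \textit{under} \textbf{(R)}, \textit{estimate \eqref{EBL} implies \eqref{main} for any $N\ge1$.}

\medskip
{\sc Case 2}: \textit{Only} \textbf{(MFCQ)} \textit{is assumed and} $N=N_2$. Put
$$s_j^\nu=\sqrt{\lambda_j^\nu}\quad(j\in J),\qquad s_j^\nu=\sqrt{-F_j(x^\nu,w^\nu)}\quad(j\in I\setminus J).$$
The real points $z^\nu=(x^\nu,\lambda^\nu,s^\nu)$ converge to some $\bar z$. Since $\lambda_j^\nu=0$ for $j\in I\setminus J$, we have $\im\Phi_J(z^\nu)=0$ and $\nabla_s\Phi_J(z^\nu)=0$. For every $j$,
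$$\frac{\partial\Phi_J}{\partial\lambda_j}(z^\nu)=F_j(x^\nu,\bar w)-F_j(x^\nu,w^\nu).$$
Hence $\|\nabla\Phi_J(z^\nu)\|\le C\varepsilon_\nu$ by \eqref{resid}. The value $\Phi_J(\bar z)$ is real, so Lemmas~\ref{lem:gradient} and \ref{lem:count} give \textbf{(H2)} in a complex neighborhood of $\bar z$. For large $\nu$, Theorem~\ref{thm:transfer} provides a real point $(\hat x,\hat\lambda,\hat s)$, within distance $C\varepsilon_\nu^{1/N}$ of $z^\nu$, at which $\im\Phi_J$ and $\nabla\Phi_J$ vanish.

The vanishing of $\im\Phi_J$ means that
$$\hat\lambda_j=\hat s_j^2\ge0\quad(j\in J),\qquad\hat\lambda_j=0\quad(j\in I\setminus J).$$
The vanishing of $\nabla\Phi_J$ then gives $\nabla_xL(\hat x,\hat\lambda)=0$ and
$$F_j(\hat x,\bar w)=0\quad(j\in J\cup E),\qquad F_j(\hat x,\bar w)=-\hat s_j^2\le0\quad(j\in I\setminus J).$$
By \eqref{normal}, $\hat x\in S(\bar w)$. This again contradicts \eqref{contra}.

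\medskip
The two cases yield the following statement.

\begin{Theorem}\label{thm:stab}
Suppose that the data of $(P_{\bar w})$ are polynomials of degree at most $d\ge2$ in $n$ variables, and that $k$ constraints are active at $\bar x\in S(\bar w)$. Then there is $r>0$ such that \eqref{main} and \eqref{upper} hold near $(\bar x,\bar w)$
\begin{description}
\item[{\rm(a)}] with $N=20^k(d-1)^nB(n,k)$, if {\rm\textbf{(MFCQ)}} holds;
\item[{\rm(b)}] with $N=d^k(d-1)^{n-k}B(n,k)$, if {\rm\textbf{(R)}} holds.
\end{description}
\end{Theorem}

\section{Applications to Quadratic Programming}

Let $(QP_w)$ be the problem $(P_w)$ in which all constraints are inequalities, all functions have degree at most two in $x$, and $w$ is the list of all their coefficients. We call the infimum of the numbers $N\ge1$ for which \eqref{upper} holds the \emph{order} of $S$ at $(\bar w,\bar x)$, and denote it by $\ord(\bar w,\bar x)$. Under \textbf{(R)} it depends only on the Lagrangian, by the next lemma; see Sect.~\ref{sec:app} for the proof.

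\begin{Lemma}\label{lem:equiv}
For $(QP_w)$ under {\rm\textbf{(R)}}, and for each $N\ge1$, the local estimates \eqref{main}, \eqref{upper}, and \eqref{EBL} are equivalent.
\end{Lemma}

First, we consider $k$ constraints, where $1\le k\le n/2$. Under \textbf{(MFCQ)}, Theorem~\ref{thm:stab} bounds the order by $20^k\binom nk\le(55n/k)^k$. For a lower bound, put $q=\lfloor n/(2k)\rfloor$. Write the coordinates of $x$ as $u_{j,l}$ and $y_{j,l}$, with $1\le j\le k$ and $1\le l\le q$, together with a vector $x'\in\R^{n-2kq}$. For $\tau\in\R^k$ define
$$\Lambda(x,\tau)=\|x'\|^2+\sum_{j=1}^k\Big(u_{j,q}^2+y_{j,q}\tau_{j+1}+\sum_{l=1}^qy_{j,l}(u_{j,l}-\tau_ju_{j,l-1})\Big),$$
where $u_{j,0}=1$ and $\tau_{k+1}=0$. This function is quadratic in $x$ and affine in $\tau$. So, with $\bar\lambda=(1,\dots,1)$, the function $L(x,\lambda)=\Lambda(x,\lambda-\bar\lambda)$ is the Lagrangian of a problem $(QP_{\bar w})$. The point $\bar x=0$ is stationary with multiplier $\bar\lambda$. The linear part of the $j$-th constraint is $y_{j-1,q}-y_{j,1}$, where $y_{0,q}=0$. These forms are independent, so \textbf{(R)} holds.

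The equation $\nabla_y\Lambda=0$ means that
\begin{equation}\label{chain}
u_{j,l}=\tau_j^l\quad(l<q),\qquad u_{j,q}=\tau_j^q-\tau_{j+1},
\end{equation}
and it implies $\Lambda=\|x'\|^2+\sum_ju_{j,q}^2$. By Lemma~\ref{lem:gradient}, $\Lambda$ vanishes at all its critical points near the origin. At a real one we therefore have $x'=0$ and $\tau_{j+1}=\tau_j^q$ for $1\le j\le k$. This forces $\tau=0$ and $u=0$, and then $\nabla_u\Lambda=0$ gives $y=0$. Thus the origin is isolated in $\Crit\Lambda$.

Now take $\tau_j=t^{q^{j-1}}$, $y=0$, $x'=0$, and define $u$ by \eqref{chain}. This point is at distance at least $|t|$ from the origin. The only nonzero partial derivative there is $\partial\Lambda/\partial u_{k,q}=2t^{q^k}$. Hence \eqref{EBL} requires $N\ge q^k\ge(n/(4k))^k$. By Lemma~\ref{lem:equiv}, we obtain the following result.

\begin{Theorem}\label{thm:sharp}
Let $1\le k\le n/2$. Let $N(n,k)$ be the supremum of $\ord(\bar w,\bar x)$ over all problems $(QP_{\bar w})$ with $n$ variables and $k$ constraints, and over all their stationary points satisfying {\rm\textbf{(MFCQ)}}. Then
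$$\Big(\frac n{4k}\Big)^k\le N(n,k)\le\Big(\frac{55\,n}k\Big)^k.$$
\end{Theorem}

Next, we compute the order for the problem of \cite[Sect.~4]{HYY2}, where
$$f_0(x,w)=\tfrac12x^{\top}Dx+c^{\top}x,\qquad F(x,w)=\tfrac12x^{\top}Ax+b^{\top}x+\alpha.$$
Assume \textbf{(R)}, that is, $F(\bar x,\bar w)=0$, $g:=\bar A\bar x+\bar b\ne0$, and $\bar\lambda>0$. Put $H=\bar D+\bar\lambda\bar A$ and
$$M(\tau)=\begin{pmatrix}H+\tau\bar A&\tau g\\ \tau g^{\top}&0\end{pmatrix},\qquad e=(0,\dots,0,1)^{\top}\in\R^{n+1}.$$
By Rellich's theorem \cite[Chap.~II, \S6]{Kato}, for real $\tau$ near $0$ there is an orthonormal basis of eigenvectors $p_j(\tau)$ of $M(\tau)$, with eigenvalues $\sigma_j(\tau)$, all analytic in $\tau$. Write $\sigma_j(\tau)=\gamma_j\tau^{m_j}+O(\tau^{m_j+1})$ with $\gamma_j\ne0$, and put $m_j=\infty$ if $\sigma_j\equiv0$. Define
\begin{equation}\label{inv}
\mathcal O=\{m_j\mid0<m_j<\infty\},\qquad m=\min\{m_j\mid p_j(0)^{\top}e\ne0\},\qquad
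\vartheta=\sum_{m_j=m}\gamma_j\big(p_j(0)^{\top}e\big)^2,
\end{equation}
where $\vartheta$ is needed only for $m<\infty$. Since $M(0)e=0$, we have $m\ge1$. Let $\ell=\max(\mathcal O\cup\{0\})$.

Consider $G(X,\tau)=\frac12X^{\top}M(\tau)X$ near $(e,0)$. For $X=\xi\,(x-\bar x,1)$ with $\xi$ near $1$,
$$G(X,\tau)=\xi^2\big(L(x,\bar\lambda+\tau)-L(\bar x,\bar\lambda)\big).$$
Lemma~\ref{lem:gradient} gives $|L-L(\bar x,\bar\lambda)|\le C\|\nabla L\|$, so $\|\nabla G\|\asymp\|\nabla L\|$. Therefore \eqref{EBL} is equivalent to the same estimate for $G$. That estimate is invariant under smooth changes of coordinates, and we pass to
$$u_j=|\sigma_j(\tau)/\tau^{m_j}|^{1/2}\,p_j(\tau)^{\top}X,$$
omitting the first factor when $m_j=\infty$. Let $u^{(l)}$ collect the $u_j$ with $m_j=l$. Then
$$G=\tfrac12\sum_{l<\infty}\tau^lQ_l(u),\qquad Q_l(u)=\sum_{m_j=l}\operatorname{sign}(\gamma_j)\,u_j^2.$$
The reference point becomes $(\bar u,0)$, where $\bar u^{(l)}=0$ for $l<m$, $\bar u^{(m)}\ne0$, and $Q_m(\bar u)=\vartheta$. Moreover,
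\begin{equation}\label{eps}
\varepsilon:=\|\nabla G\|\asymp\|u^{(0)}\|+\sum_{l\in\mathcal O}|\tau|^l\|u^{(l)}\|+\Big|\sum_{l\in\mathcal O}l\tau^{l-1}Q_l(u)\Big|.
\end{equation}
Near $(\bar u,0)$, the set $\Crit G$ equals $Z_0$ if $m<\infty$ and $Z_0\cup Z_\infty$ if $m=\infty$, where
$$Z_0=\{\tau=0,\ u^{(0)}=0,\ Q_1(u)=0\},\qquad Z_\infty=\{u^{(l)}=0\text{ for all }l<\infty\}.$$

The distance to $Z_0$ is comparable to $|\tau|+\|u^{(0)}\|+\delta$, where $\delta$ is the distance from $u$ to the cone $\{Q_1=0\}$. If $1\notin\mathcal O$, then $\delta=0$. Otherwise write $Q_1=\|u_+\|^2-\|u_-\|^2$. Shortening the longer of $u_+,u_-$ shows that $\delta\le\big|\|u_+\|-\|u_-\|\big|$. Hence
\begin{equation}\label{cone}
\delta\le\|u^{(1)}\|,\qquad\delta^2\le\delta\|u^{(1)}\|\le|Q_1(u)|.
\end{equation}
By \eqref{eps} and \eqref{cone}, we have $|\tau|\delta\le C\varepsilon$ and $\delta^2\le C(\varepsilon+|\tau|)$. If $2\notin\mathcal O$, the last bound improves to $\delta^2\le C(\varepsilon+\tau^2)$, which gives $\delta^4\le C(\varepsilon\delta^2+\varepsilon^2)$. Consequently,
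\begin{equation}\label{delta}
\delta^3\le C\varepsilon\ \text{ in all cases},\qquad\delta^2\le C\varepsilon\ \text{ if }2\notin\mathcal O.
\end{equation}

\medskip
{\sc Case 1}: $m=1$. Here $\|u^{(1)}\|$ is bounded away from zero. By \eqref{eps} and \eqref{cone}, $|\tau|\le C\varepsilon$ and $\delta\le C|Q_1(u)|\le C\varepsilon$. The order is $1$.

\medskip
{\sc Case 2}: $2\le m<\infty$. We claim that the least $N$ with $|\tau|^N\le C\varepsilon$ near $(\bar u,0)$ is
\begin{equation}\label{Nstar}
N_*=\begin{cases}
m&\text{if }\vartheta=0,\\
m-\frac12&\text{if }\vartheta\ne0\text{ and }m-1\in\mathcal O,\\
m-1&\text{if }\vartheta\ne0\text{ and }m-1\notin\mathcal O.
\end{cases}
\end{equation}
The bound $|\tau|^m\le C\varepsilon$ follows from \eqref{eps}. If $\vartheta\ne0$ and $\tau\ne0$, the last term of \eqref{eps} gives
$$|\tau|^{m-1}\le C\varepsilon+C\sum_{l\in\mathcal O,\,l<m}|\tau|^{l-1}\|u^{(l)}\|^2\le C\varepsilon+C\sum_{l\in\mathcal O,\,l<m}\varepsilon^2|\tau|^{-l-1}.$$
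So either $|\tau|^{m-1}\le C\varepsilon$, or $|\tau|^{(m+l)/2}\le C\varepsilon$ for some $l\in\mathcal O$ with $l<m$. This proves $|\tau|^{N_*}\le C\varepsilon$.

The points $(\bar u,\tau)$ show that the first and third values in \eqref{Nstar} cannot be lowered. For the second value, choose $j$ with $m_j=m-1$ and change only the $j$-th coordinate of $\bar u$, from $0$ to $t$. Define $\tau$ by
\begin{equation}\label{arc}
(m-1)\operatorname{sign}(\gamma_j)\,t^2+m\vartheta\tau=0.
\end{equation}
The last term of \eqref{eps} is then $O(|\tau|^m)$, and $\varepsilon\asymp|\tau|^{m-1/2}$. The claim follows.

It remains to take $\delta$ into account. If $1\in\mathcal O$ and $2\notin\mathcal O$, then $m\ge3$ and $N_*\ge2$. So, by \eqref{delta}, the order is $N_*$ unless $\{1,2\}\subset\mathcal O$. Suppose that $\{1,2\}\subset\mathcal O$. Arbitrarily close to $\bar u$ there is a point $\tilde u$ with $\tilde u^{(0)}=0$, $\tilde u^{(1)}=0$, and $Q_2(\tilde u)\ne0$. Use the curve \eqref{arc} with $(\tilde u,2,Q_2(\tilde u))$ in place of $(\bar u,m,\vartheta)$. Along it, $\delta\asymp|t|$ and $\varepsilon\asymp|t|^3$. Together with \eqref{delta}, this shows that the order is $\max\{N_*,3\}$.

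\medskip
{\sc Case 3}: $m=\infty$. If $\ell=0$, the distance to $Z_\infty$ is $\|u^{(0)}\|$, and the order is $1$. Let $\ell\ge1$, and let $R$ be the norm of $(u^{(l)})_{l\in\mathcal O}$. By \eqref{eps}, $\min\{|\tau|,R\}^{\ell+1}\le|\tau|^\ell R\le C\varepsilon$. By \eqref{delta}, $\delta^{\ell+1}\le C\varepsilon$. Therefore
$$\dist((u,\tau),Z_0\cup Z_\infty)\le\|u^{(0)}\|+\min\{|\tau|,R\}+\delta\le C\varepsilon^{1/(\ell+1)}.$$
Conversely, choose $j$ with $m_j=\ell$, change the $j$-th coordinate of $\bar u$ to $t$, and take $\tau=t$. The distance is at least $|t|$, and $\varepsilon\asymp|t|^{\ell+1}$. The order is $\ell+1$.

\medskip
Finally, we bound these values in terms of $n$. Let $n'$ be the number of finite $m_j$. The product of the corresponding $\sigma_j$ is the sum of the principal minors of $M(\tau)$ of size $n'$, a polynomial of degree at most $n'$. Hence
$$\sum_{m_j<\infty}m_j\le n'\le n+1.$$
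In the three lines of \eqref{Nstar} this gives, respectively, $2m\le n+1$, $2m-1\le n+1$, and $m\le n+1$. (The equality $\vartheta=0$ requires at least two indices with $m_j=m$.) So $N_*\le n$.

In Case 3 we have $\ell\le n'\le n$. Suppose that $\ell=n$. Then exactly one eigenvalue vanishes identically, and its eigenvector satisfies $p(0)=\pm e$. The adjugate of $M(\tau)$ is a nonzero constant times $\tau^np(\tau)p(\tau)^{\top}$. Its entries are polynomials of degree at most $n$, so $p(\tau)p(\tau)^{\top}$ is constant. Then $M(\tau)e\equiv0$, contrary to $g\ne0$. Thus $\ell+1\le n$.

The following theorem collects these computations.

\begin{Theorem}\label{thm:one}
Let $(QP_w)$ have one constraint. Suppose that it is active at $\bar x\in S(\bar w)$, with a nonzero gradient and a positive multiplier. With the notation \eqref{inv} and \eqref{Nstar},
$$\ord(\bar w,\bar x)=\begin{cases}
1&\text{if }m=1,\\
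N_*&\text{if }2\le m<\infty\text{ and }\{1,2\}\not\subset\mathcal O,\\
\max\{N_*,3\}&\text{if }2\le m<\infty\text{ and }\{1,2\}\subset\mathcal O,\\
1+\max(\mathcal O\cup\{0\})&\text{if }m=\infty.
\end{cases}$$
Estimate \eqref{main} holds with $N=\ord(\bar w,\bar x)$, and this number is at most $\max\{n,3\}$.
\end{Theorem}

The first example below shows that the last bound is attained for every $n\ge2$. The second returns to a degenerate problem from \cite{HYY2}.

\begin{Example}{\rm
Every triple $(H,\bar A,g)$ of two symmetric matrices and a nonzero vector occurs: take $\bar x=0$, $\bar\lambda=1$, $\bar b=g$, $\bar c=-g$, $\bar\alpha=0$, and $\bar D=H-\bar A$.

For $n=2$, let $H=\operatorname{diag}(0,1)$, $\bar A=\operatorname{diag}(1,1)$, and $g=(0,1)^{\top}$. Then $\mathcal O=\{1,2\}$ and $m=2$, so the order is $3$.

For $n\ge3$, let $H_{jl}=1$ if $j+l=n+1$ and $\bar A_{jl}=1$ if $j+l=n+2$, all other entries being zero. Let $g=(1,0,\dots,0)^{\top}$. The matrix $H$ is nonsingular and $\det M(\tau)=\pm\tau^{n+1}$. So exactly one $m_j$ is positive, $m=n+1$, $\vartheta\ne0$, and the order is $n$.}
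\end{Example}

\begin{Example}{\rm (see \cite[Example 4.2]{HYY2})
Minimize $x_1-4(x_2^2+x_3^2)$ subject to $\frac12(\|x\|^2-1)\le0$. The points $\bar x$ of the unit sphere with $\bar x_1=-1/8$ form a circle of stationary points with $\bar\lambda=8$. It is shown in \cite{HYY2} that $S$ is not locally Lipschitz-like there. Here $H=\operatorname{diag}(8,0,0)$ and $g=\bar x$. The quadratic form of $M'(0)$ is nondegenerate on $\ker M(0)$, because $(\bar x_2,\bar x_3)\ne0$. Hence every positive $m_j$ equals $1$. By Theorem~\ref{thm:one}, \eqref{main} still holds with $N=1$.}
\end{Example}

\section{A Comparison with Other Approaches}

One can treat the stationarity conditions as an arbitrary real polynomial system. For equations of degree at most $\delta$ in $p$ unknowns, the error bounds of Kurdyka and Spodzieja \cite{KS} and of Li, Mordukhovich, and Pham \cite{LMP} give $N=\delta(6\delta-3)^{p-1}$. For the gradient of a polynomial of degree $d$, this is $(d-1)(6d-9)^{n-1}$, whereas Corollary~\ref{cor} gives $(d-1)^n$. For a quadratic program under \textbf{(R)} with $1\le k\le n/2$, it is $2\cdot9^{n+k-1}$, whereas Theorem~\ref{thm:stab} gives $2^k\binom nk$. The bounds of Basu and Mohammad-Nezhad \cite{BM} do not depend on the number of constraints, but they are also at least exponential in the dimension.

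Exponents of B\'ezout size are classical for complex polynomial systems \cite{JKS}. They control the distance to the complex solution set, which may be much smaller than the distance to the real one.

One can also start from the real gradient inequality, that is, from a Kurdyka--\L ojasiewicz exponent. At a local minimizer, the real exponent $N/(N+1)$ gives the conclusion of Corollary~\ref{cor}, by \L ojasiewicz's estimate of the length of gradient trajectories. Inequality \eqref{length} is a version of that estimate. At other critical points the real exponent gives no bound on $N$.

\begin{Example}\label{ex:real}{\rm
For an integer $q\ge1$, let $f(x,y)=y^3/3+x^{2q}y$. Since $\partial_yf=y^2+x^{2q}$, the origin is the only real critical point, and
$$|f|^{2/3}\le y^2+x^{2q}\le\|\nabla f\|\quad\text{on }\R^2.$$
So the real gradient inequality holds with $N=2$ for every $q$. However, $\|\nabla f(x,0)\|=x^{2q}$, and the error bound for $\Crit f$ requires $N\ge2q$. Thus the complex neighborhood in Corollary~\ref{cor} cannot be replaced by a real one.}
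\end{Example}

\section{Appendices}\label{sec:app}

{\it Proof of Lemma~\ref{lem:gradient}.} Put $\mu=\mu(\Phi)$ and $\Sigma=\{z\in\C^p\mid\nabla\Phi(z)=0\}$. We may assume that $\Phi$ is nonconstant, $\bar z\in\Sigma$, and $\Phi(\bar z)=0$. It is enough to prove that $|\Phi|^\mu\le C\|\nabla\Phi\|^{\mu+1}$ near $\bar z$.

Let $Y$ be the normalization of the closure, in $\C^p\times\mathbb P^{p-1}$, of the graph of $z\mapsto[\nabla\Phi(z)]$ over $\C^p\setminus\Sigma$. The projection $\pi:Y\to\C^p$ is proper, and it is biholomorphic over $\C^p\setminus\Sigma$. Let $Y_j$ be the open set where the $j$-th homogeneous coordinate is nonzero. On $Y_j$ the quotients $\zeta_l=(\partial_l\Phi/\partial_j\Phi)\circ\pi$ are regular, so $\pi^{-1}(\Sigma)\cap Y_j$ is the zero set of $(\partial_j\Phi)\circ\pi$. Thus $\pi^{-1}(\Sigma)$ is a finite union of irreducible hypersurfaces.

Let $V$ be one of them, meeting $Y_j$, and let $q$ be the order of $(\partial_j\Phi)\circ\pi$ along $V$. We first show that $q\le\mu$. The variety $Y$ is smooth in codimension one, and the map $Y\to\C^p\times\mathbb P^{p-1}$ is finite. Hence a general point $y\in V\cap Y_j$ has the following properties:
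\begin{itemize}
\item $Y$ and $V$ are smooth at $y$;
\item the map $V\to\C^p\times\mathbb P^{p-1}$ is an immersion at $y$;
\item near $y$, the function $(\partial_j\Phi)\circ\pi$ is $t^q$ times a nonvanishing function, where $t$ is a local equation of $V$.
\end{itemize}
Among the functions $z_l\circ\pi$ and $\zeta_l$, choose $p-1$ that restrict to local coordinates on $V$ at $y$. The constant $\zeta_j=1$ is not one of them. Together with $t$, they are local coordinates on $Y$. Fixing the chosen functions at their values at $y$ defines a disc with parameter $t$.

For small $\beta\ne0$, the equation $(\partial_j\Phi)\circ\pi=\beta$ has $q$ distinct solutions on this disc, all outside $\pi^{-1}(\Sigma)$. Given this equation, a condition $\zeta_l=\zeta_l(y)$ is the same as $(\partial_l\Phi)\circ\pi=\zeta_l(y)\beta$. So the images of these solutions under $\pi$ are $q$ distinct isolated solutions of a system of the form \eqref{polar}. Hence $q\le\mu$.

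Next, the differential $d(\Phi\circ\pi)=\sum_l((\partial_l\Phi)\circ\pi)\,d(z_l\circ\pi)$ is divisible by $t^q$ near $y$. Therefore $\Phi\circ\pi$ is constant on $V$, and its difference from this constant vanishes to order at least $q+1$ along $V$. If $\bar z\in\pi(V)$, the constant is zero.

Remove from $\C^p$ those closed sets $\pi(V)$ that do not contain $\bar z$, and call the remaining open set $U$. On $Y_j\cap\pi^{-1}(U)$, the rational function $(\Phi^\mu/(\partial_j\Phi)^{\mu+1})\circ\pi$ has order at least
$$\mu(q+1)-(\mu+1)q=\mu-q\ge0$$
along each remaining $V$, and it has no other poles. Since $Y$ is normal, this function is regular there. Take a closed ball $K\subset U$ centered at $\bar z$. The function is bounded on the compact subset of $\pi^{-1}(K)$ where the $j$-th homogeneous coordinate has the largest modulus. Letting $j$ vary gives the required inequality on $K\setminus\Sigma$, and by continuity on $K$. $\hfill\Box$

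\medskip
\noindent{\it Proof of Lemma~\ref{lem:count}.} Apply Lemma~\ref{lem:bezout} to a system \eqref{polar}, with symbols $X_1,X_2,X_3$ for the groups $x,\lambda,s$. The third group is absent for $L$. Replace $X_1$ by $X_1/(d-1)$, which divides the relevant coefficient by $(d-1)^n$. After this substitution, an equation fixing a coordinate contributes a monomial with coefficient at most $1$. An equation fixing an $x$-derivative contributes $X_1+X_2$, and there are $n'\le n$ such equations.

Only monomials of degree at most $k$ in $X_2$ are relevant, and their coefficients in $(X_1+X_2)^{n'}$ are at most $B(n,k)$. So the number of isolated solutions is at most $(d-1)^nB(n,k)$ times the product of the coefficient sums of the factors that come from derivatives in $\lambda$ and $s$.

For $L$, there are at most $k$ such factors, each equal to $\frac d{d-1}X_1$. This gives $N_1$. For $\Phi_J$, there are at most $k$ factors $\frac d{d-1}X_1+X_2+2X_3$ and at most $k$ factors $X_2+3X_3$. Their coefficient sums are at most $5$ and $4$, respectively. This gives $N_2$. $\hfill\Box$

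\medskip
\noindent{\it Proof of Lemma~\ref{lem:equiv}.} Case 1 of Sect.~\ref{sec:holder} shows that \eqref{EBL} implies \eqref{main}, and \eqref{main} clearly implies \eqref{upper}. Assume \eqref{upper}. Take $(x,\lambda)$ near $(\bar x,\bar\lambda)$ and put $\varepsilon=\|\nabla L(x,\lambda)\|$. Subtract $\nabla_xL(x,\lambda)$ from the vector of linear coefficients of the objective, and subtract the number $F_j(x,\bar w)$ from the $j$-th constraint. This gives a parameter $w$ with $\|w-\bar w\|\le C\varepsilon$ and $x\in S(w)$.

Hence there is $\hat x\in S(\bar w)$ with $\|\hat x-x\|\le C\varepsilon^{1/N}$. Let $\hat\lambda$ be its multiplier. The constraint gradients are uniformly independent near $\bar x$, so
$$\|\hat\lambda-\lambda\|\le C\|\nabla_xL(\hat x,\lambda)\|\le C(\varepsilon+\|\hat x-x\|)\le C\varepsilon^{1/N}.$$
In particular, all $\hat\lambda_j$ are positive, and all constraints are active at $\hat x$. Thus $(\hat x,\hat\lambda)\in\Crit L$, which proves \eqref{EBL}. $\hfill\Box$

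\section{Conclusions}

The complex gradient inequality controls the distance to the real critical set at every critical point of an analytic function. For polynomial programs under \textbf{(MFCQ)}, this yields H\"older stability of the stationary point set map with explicit exponents and no second-order assumption. For a fixed number $k$ of quadratic constraints, the worst order grows like $n^k$. For one constraint under \textbf{(R)}, the order is known exactly at each point.

The factor $20^k$ in Theorem~\ref{thm:stab} has not been optimized. We do not know whether the bound in part (b) of that theorem holds under \textbf{(MFCQ)} alone, and we make no claim of sharpness for $d>2$. Theorem~\ref{thm:one} does not cover an active constraint with a zero multiplier; for that case we have proved only the bound $20n$.

\end{document}
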